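# Eliciting Many Types from Three Sensitive Survey Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when three survey responses identify a sensitive trait that takes many values. An and Liu (2020) identify a binary trait from three conditionally independent responses. We prove identification under a submodular lower bound on the ranks of observed tables. The trait may take more values than any question has answers, and two of the responses may be dependent given the trait. The theorem contains the result of An and Liu, Kruskal's theorem, and the three-way uniqueness criteria of Lovitz and Petrov and of Gubkin. It applies to surveys that fail all of these criteria, with a number of types quadratic in the number of answers to two of the questions. Examples show that submodularity cannot be dropped and that the constant in our condition cannot be lowered.

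## 1 Introduction

People who are asked about a stigmatized trait often conceal it. An and Liu (2020) address this problem with their multiple response technique, which treats the trait as a latent type and asks three related questions. Their main theorem, based on Hu (2008), recovers the share of each type and its reporting behavior. It assumes two types and responses that are independent given the type. They note that more types can be allowed if every question has at least as many answers as there are types.

These requirements limit the design of a survey. Attitudes come in many varieties, while questions offer few options. An ambivalent group may answer one question exactly like a mixture of two other groups. Two questions may also share an influence other than the trait.

Weaker conditions come from the uniqueness theory of three-way arrays, which Allman, Matias and Rhodes (2009) apply to latent class models. The theorem of Kruskal (1977) has been strengthened in two directions. Lovitz and Petrov (2023) impose one dimension inequality on each subset of types. This permits ambivalent groups, but the total number of answers must exceed twice the number of types. Domanov and De Lathauwer (2013a,b) instead impose a uniform lower bound on the ranks of weighted tables, together with side conditions. Gubkin (2021) removes the side conditions, answering a question of Lovitz and Petrov. This second approach permits far fewer answers, but a single ambivalent group can violate it. Neither criterion contains the other.

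In this paper we show that both are cases of one theorem. Any integer-valued submodular function may serve as the lower bound on the ranks of the weighted tables, provided it is large enough relative to the first question. Two particular functions give the two known criteria, and other functions give new ones. The bound is needed only for observed tables, and the second and third responses need not be conditionally independent. In a family of surveys where two questions have $L$ answers, the earlier criteria fail once there are $2L-1$ types, while ours reaches $(L-2)^2$ types.

The proof follows Kruskal's two stages: first identify the responses to one question, then the rest. For the first stage we prove a matroid version of his permutation lemma, through an extension of the bound of Singleton (1964). For the second we repeat the eigenvalue argument used by Hu (2008) along a sequence of basis exchanges. Tight sets, induced matroids and exchanges are standard tools (Edmonds, 1970; Oxley, 2011). The idea of one inequality for each subset of types is due to Lovitz and Petrov.

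Our paper is also related to work that uses other structure. Koiran (2024) obtains uniqueness from commutation properties of the tables, and Wang and Yuan (2026) exploit nonnegativity. Domanov and De Lathauwer (2020) study the block decompositions that arise here under dependence. We do not claim to contain these results, or the Lovitz–Petrov theorem for four or more factors. Sivan (2026) gives a polynomial-time algorithm under the Lovitz–Petrov condition, whereas our subject is identification.

Section 2 presents the model and the existing conditions. Section 3 gives the main theorem. Section 4 applies it and examines its limits. Section 5 concludes, and the Appendix contains the proofs.

## 2 Multiple Responses

### 2.1 The model

We fix a value $z$ of the observed characteristics and condition on it throughout. The type $X^*$ takes each value in $\mathcal K=\{1,\dots,K\}$ with positive probability. The responses $X_1,X_2,X_3$ take finitely many values. Each may be the combined answer to several questions.

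**Assumption 1.** Given $X^*$, the response $X_1$ is independent of the pair $(X_2,X_3)$.

Define the vector $a_k$ and the matrix $M_k$ by
$$(a_k)_x=\Pr(X_1=x\mid X^*=k),\qquad (M_k)_{y,w}=\Pr(X_2=y,X_3=w,X^*=k).$$
Under Assumption 1 the observed distribution is $\sum_k a_k\otimes M_k$.

Let $\ell_k=\operatorname{rank}M_k$ and $\ell(S)=\sum_{k\in S}\ell_k$. We call $R=\ell(\mathcal K)$ the *order* of the model. The three responses are conditionally independent exactly when $R=K$. In that case $M_k=\Pr(X^*=k)\,b_kc_k'$, where $b_k$ and $c_k$ are the distributions of $X_2$ and $X_3$ in type $k$. If instead $X_2$ and $X_3$ are independent given the type and a second unobserved trait with $q$ values, then $\ell_k\le q$.

A bound on the order plays the role of the known number of types in An and Liu (2020). Some such bound is needed, since the model with $X^*=X_1$ fits any data.

### 2.2 Existing conditions

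For $S\subseteq\mathcal K$, let $d_1(S)$ be the dimension of the span of $\{a_k:k\in S\}$. Let $d_2(S)$ and $d_3(S)$ be the dimensions spanned by the columns and by the rows of the matrices $M_k$, $k\in S$.

Suppose that $R=K$. Lovitz and Petrov (2023, Theorem 2) prove identification up to labels when
$$d_1(S)+d_2(S)+d_3(S)\ge 2|S|+2\quad\text{whenever }|S|\ge2. \tag{1}$$
Kruskal's condition implies (1). Gubkin (2021) proves the same conclusion when the $a_k$ are distinct and
$$\operatorname{rank}\sum\nolimits_k w_kM_k\ \ge\ \min\big\{\#\{k:w_k\ne0\},\ K-d_1(\mathcal K)+2\big\} \tag{2}$$
for all $w\in\mathbb R^K$. Our proofs use neither result.

## 3 A Submodular Rank Condition

### 3.1 The identification strategy

Give each answer $x$ to the first question a real score $f_x$, and weight the table of the other two responses by these scores:
$$M(f)=\sum_x f_x\Pr(X_1=x,X_2=\cdot,X_3=\cdot)=\sum_k (f'a_k)M_k .$$
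This matrix is observed. The types that contribute to it form the set $S(f)=\{k:f'a_k\neq0\}$.

A set function $\phi$ is *submodular* if $\phi(S)+\phi(T)\ge\phi(S\cup T)+\phi(S\cap T)$ for all $S$ and $T$.

**Assumption 2.** There is an integer-valued submodular function $\phi$ on the subsets of $\mathcal K$, with $\phi(\emptyset)=0$ and $\phi(\{k\})=\ell_k$, such that

(i) $\operatorname{rank}M(f)\ge\phi(S(f))$ for every $f$;

(ii) $\phi(S)+d_1(S)\ge \ell(S)+2$ whenever $|S|\ge2$.

The rank of $M(f)$ is at most $\ell(S(f))$. Part (i) says that the types in $S$ lose at most $\ell(S)-\phi(S)$ of this rank when they are combined. Part (ii) requires the first question to make up for that loss. The permitted loss may differ among sets of the same size. Since $\phi(S)\le\ell(S)$, part (ii) also implies that the $a_k$ are distinct.

The last assumption only names the types.

**Assumption 3.** For a known function $h$, the mean $\mathbb E[h(X_1,X_2,X_3)\mid X^*=k]$ is strictly increasing in $k$.

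Consider a rival model of order at most $R$, written as a sum of rank-one terms. Any score $f$ must leave at least $\operatorname{rank}M(f)$ of these terms with nonzero weight. We show that this count forces the rival to have the same vectors $a_k$. Next, some scores produce a table that loses no rank. An eigenvalue argument on such a table matches the two models within certain groups of terms. Changing the score step by step refines the groups until a single type remains. This gives our main result.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let a second model satisfy Assumption 1, have order at most $R$, and generate the same distribution of $(X_1,X_2,X_3)$. Then its order is $R$. After its types with the same distribution of $X_1$ are merged, it coincides with the first model up to labels. No merging occurs if $R=K$.*

*With labels fixed by Assumption 3, the distribution $\Pr(X_1,X_2,X_3\mid z)$ therefore determines $K$, $\Pr(X^*\mid z)$, $\Pr(X_1\mid X^*,z)$ and $\Pr(X_2,X_3\mid X^*,z)$.*

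*Proof.* See the Appendix. ∎

The second model need not satisfy Assumption 2. The researcher need not know $\phi$ or $R$, because the true model is the one of least order that fits the data.

### 3.2 Special cases

With $K=R=2$ and $\phi(S)=|S|$, Assumption 2 holds whenever the two types answer each question differently. This is Theorem 1 of An and Liu (2020). Two other choices of $\phi$ extend the conditions of Section 2.2.

**Corollary 1.** *Under Assumption 1, the conclusions of Theorem 1 hold if $d_1(S)+d_2(S)+d_3(S)\ge2\ell(S)+2$ whenever $|S|\ge2$.*

*Proof.* The function $\phi=d_2+d_3-\ell$ is submodular, has the required values on sets of size at most one, and satisfies (ii). For $S=S(f)$, rank factorizations of the $M_k$ give $M(f)=B\Delta C'$. Here $\Delta$ is an invertible diagonal matrix of size $\ell(S)$, and $B$ and $C$ have ranks $d_2(S)$ and $d_3(S)$. Sylvester's rank inequality gives (i). ∎

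For $R=K$ this is condition (1).

**Corollary 2.** *Under Assumption 1, the conclusions of Theorem 1 hold if $R=K$, the $a_k$ are distinct, and (2) holds for weights of the form $w_k=f'a_k$.*

*Proof.* Take $\phi(S)=\min\{|S|,K-d_1(\mathcal K)+2\}$. Part (ii) follows from $d_1(S)\ge2$ and $|S|-d_1(S)\le K-d_1(\mathcal K)$. ∎

Gubkin's theorem assumes (2) for all weights. For the restricted weights of Corollary 2, Domanov and De Lathauwer (2013a, Proposition 4.9) identify the $a_k$. They use a further condition to identify the whole model (2013b, Proposition 1.22).

### 3.3 Estimation

Suppose that Assumptions 1 and 2 hold, that $R=K$ is known, and that we have an i.i.d. sample at $z$. Minimize the Euclidean distance between the sample frequencies and the model probabilities over the compact set of conditionally independent $K$-type models, allowing zero shares. By the law of large numbers, almost surely every limit point of the minimizers generates the true distribution. Theorem 1 then shows that the estimator is consistent up to labels. Assumption 2 need not be imposed in the minimization.

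## 4 Surveys with Ambivalent Respondents

### 4.1 Identification beyond the existing conditions

Suppose that some types answer the second question like a mixture of two other types. We use the function $\phi(S)=\min\{d_2(S),s+2\}$, where $s=K-d_1(\mathcal K)$. It follows the dependencies among the $b_k$ on small sets and is constant on large ones.

**Proposition 1.** *Let $L\ge9$, $1\le s\le L/3$ and $2L-1\le K\le(L-s-1)^2$. Let the three responses be conditionally independent, with $K-s$, $L$ and $L$ possible answers. Suppose that*

*(a) any $K-s$ of the $a_k$ are linearly independent;*

*(b) $d_2(S)\ge\min\{L,2|S|/3\}$ for every $S$;*

*(c) some three of the $b_k$ are linearly dependent.*

*Then Assumption 2 holds for almost every $(c_1,\dots,c_K)$ and all positive type shares. Yet (1) fails, and whichever question is placed first, so does the hypothesis of Corollary 2, and hence Gubkin's condition.*

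*Proof.* See the Appendix. ∎

For an example, divide the types into triples. Choose two of the $b_k$ in each triple generically and let the third be their average. Any selection of at most two vectors from each triple is then in general position, so (b) holds. A third of the types are ambivalent, and for $s=1$ the proposition allows up to $(L-2)^2$ types.

### 4.2 Limits of the condition

One might hope to take $\phi(S)$ to be the exact minimum of the ranks in Assumption 2(i), whether or not that function is submodular. The next result rules this out.

**Proposition 2.** *Theorem 1 is false if submodularity is omitted from Assumption 2. It is also false if $\ell(S)+2$ is replaced by $\ell(S)+1$. In both cases there are conditionally independent models, with all probabilities positive, whose type shares are not identified.*

*Proof.* See the Appendix. ∎

## 5 Conclusions

Three responses can identify a sensitive trait even when the questions have fewer answers than there are types, some types are ambivalent, and two responses are dependent. A submodular bound on the ranks of observed tables is sufficient, and it strictly extends the three-way criteria of Lovitz and Petrov and of Gubkin. We do not claim that the condition is necessary. It would be useful to find an efficient algorithm under Assumption 2 and a test of its rank inequalities.

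# Appendix

## A Proofs

A matroid on a finite set $E$ is given by a rank function $\rho$ that is integer-valued, nondecreasing and submodular, with $0\le\rho(X)\le|X|$. A set $X$ is independent if $\rho(X)=|X|$. We use two standard facts.

- If $J$ is a basis and $x\notin J$, then $J\cup\{x\}$ contains a unique circuit. This circuit contains $x$, and removing any of its elements from $J\cup\{x\}$ leaves a basis (Oxley, 2011).
- If two matroids on $E$ satisfy $\rho_1(X)+\rho_2(X)\ge|X|$ for all $X$, then $E$ is the union of an independent set of the first and an independent set of the second (Edmonds and Fulkerson, 1965).

In Lemmas 1–3, $\rho$ is a matroid rank function on $E$, and $(v_i)_{i\in E}$ are nonzero vectors in a finite-dimensional real space $V$. Write
$$V(X)=\operatorname{span}\{v_i:i\in X\},\qquad d(X)=\dim V(X),\qquad g(X)=|X|-\rho(X).$$
The function $g$ is nonnegative and supermodular. For a linear functional $f$, let $\sigma(f)=\{i:f(v_i)\ne0\}$. A *line* is a one-dimensional subspace. We use two conditions, of which the second implies the first:
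$$g(X)\le d(X)-1\quad\text{for all nonempty }X, \tag{A.1}$$
$$g(X)\le\max\{d(X)-2,0\}\quad\text{for all }X. \tag{A.2}$$

### A.1 Tight sets

Assume (A.1), and call a nonempty set *tight* if equality holds for it. Singletons are tight. For tight sets $P$ and $Q$ we have two rules.

**(T1)** If $P\cap Q\neq\emptyset$, then $P\cup Q$ and $P\cap Q$ are tight, and $V(P\cap Q)=V(P)\cap V(Q)$.

Indeed, $d-g-1$ is submodular, is nonnegative on nonempty sets, and vanishes at $P$ and $Q$. It therefore vanishes at their union and intersection. The submodular inequality for $d$ must then be an equality, which gives the statement about spans.

**(T2)** If $P\cap Q=\emptyset$ and $V(P)\cap V(Q)\ne0$, then $P\cup Q$ is tight and $V(P)\cap V(Q)$ is a line.

This follows from
$$d(P\cup Q)-1\ge g(P\cup Q)\ge g(P)+g(Q)=d(P\cup Q)+\dim\big(V(P)\cap V(Q)\big)-2 .$$

For a line $p$, a *$p$-set* is a minimal tight set whose span contains $p$. By (T1), a $p$-set that meets a tight set $Q$ with $p\subseteq V(Q)$ lies inside $Q$. In particular, distinct $p$-sets are disjoint. Let $\nu_X(p)$ be the number of $p$-sets contained in $X$.

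**Lemma 1.** *Under (A.1), every $X\subseteq E$ satisfies $\sum_p\max\{\nu_X(p)-1,0\}\le|X|-d(X)$, where the sum is over all lines.*

*Proof.* Denote the sum by $\tau(X)$. We use induction on $|X|$, the case $|X|\le1$ being trivial. Let $Q$ be maximal among the tight proper subsets of $X$, and put $Y=X\setminus Q$. Call $p$ *crossing* if $\nu_X(p)\ge2$ and the $p$-sets in $X$ lie neither all in $Q$ nor all in $Y$. A line that is not crossing contributes no more to $\tau(X)$ than to $\tau(Q)+\tau(Y)$.

Let $p$ be crossing. Some $p$-set $P\subseteq X$ meets $Q$. By (T1) and maximality, $Q\cup P$ is $Q$ or $X$. In the first case $P\subseteq Q$. In the second case any other $p$-set in $X$ lies in $Q$, being disjoint from $P$. Either way $p\subseteq V(Q)$.

Hence each $p$-set in $X$ lies in $Q$ or in $Y$, and both cases occur. If $P'$ is one that lies in $Y$, then $Q\cup P'$ is tight by (T2), so $P'=Y$. Thus $Y$ is tight, and (T2) gives $p=V(Q)\cap V(Y)$.

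There is therefore at most one crossing line. It contributes exactly one more to $\tau(X)$ than to $\tau(Q)+\tau(Y)$. By induction,
$$\tau(X)\le |Q|-d(Q)+|Y|-d(Y)+\dim\big(V(Q)\cap V(Y)\big)=|X|-d(X).\qquad∎$$

### A.2 A permutation lemma for matroids

**Lemma 2.** *Let $u_1,\dots,u_r\in V$ be nonzero vectors such that*
$$\#\{j:f(u_j)\ne0\}\ge\rho(\sigma(f))\quad\text{for every functional }f. \tag{A.3}$$

*(a) Under (A.1), $r\ge|E|$.*

*(b) Under (A.2), if $r=|E|$, then every line contains as many of the $u_j$ as of the $v_i$, counted with multiplicity.*

*Proof.* Let $m(p)=\#\{j:u_j\in p\}$. Since $\rho$ is nondecreasing, (A.3) is preserved when we restrict $\rho$ to a subset of $E$, pass to the quotient $V/p$, and discard the $u_j$ that lie in $p$.

(a) We use induction on $\dim V$. If $d(E)\le1$, then $\rho(E)=|E|$, and we apply (A.3) to a functional with $\sigma(f)=E$. Now let $d(E)\ge2$, and suppose that $r<|E|$. Singletons have rank one, so (A.3) gives $r\ge1$.

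Fix a line $p$. Delete one element from each $p$-set, leaving a set $E'$ of size $|E|-\nu_E(p)$. No tight subset of $E'$ has a span containing $p$. Hence the $v_i$ with $i\in E'$ remain nonzero in $V/p$. They also satisfy (A.1) there: the dimension of a set falls only if its span contains $p$, it then falls by one, and such a set was not tight. By induction,
$$r-m(p)\ge|E|-\nu_E(p),\qquad\text{that is,}\qquad \nu_E(p)-1\ge m(p)+(|E|-r-1).$$
Sum this over the lines with $m(p)\ge1$, of which there is at least one. The right sides add to at least $r+(|E|-r-1)=|E|-1$. By Lemma 1 the left sides add to at most $|E|-d(E)\le|E|-2$. This is a contradiction.

(b) Fix a line $p$, and let $E'=\{i:v_i\notin p\}$. In $V/p$, a nonempty $X\subseteq E'$ spans a space of dimension at least $\max\{d(X)-1,1\}$. Thus (A.2) implies (A.1) for $E'$ in $V/p$. Part (a) gives $r-m(p)\ge|E'|$, so $m(p)\le\#\{i:v_i\in p\}$. Both sides sum to $|E|$ over all lines, so equality holds for every line. ∎

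### A.3 Recovering the other two responses

**Lemma 3.** *Assume (A.2). Let $N_i$ and $\tilde N_i$, $i\in E$, be rank-one matrices such that $\sum_iv_i\otimes N_i=\sum_iv_i\otimes\tilde N_i$ and*
$$\operatorname{rank}\sum\nolimits_if(v_i)N_i\ge\rho(\sigma(f))\quad\text{for every functional }f. \tag{A.4}$$
*Then $\sum_{i:v_i\in p}v_i\otimes(N_i-\tilde N_i)=0$ for every line $p$.*

*Proof.* We may assume that $p$ is spanned by one of the $v_i$, which we denote by $a$. Call $\lambda\in\mathbb R^E$ a *relation* if $\sum_i\lambda_i(N_i-\tilde N_i)=0$. Every vector $(f(v_i))_{i\in E}$ is a relation.

Write $W(I)=V(I)+p$. Call $I\subseteq E$ *admissible* if $E\setminus I$ is a basis of the matroid and the vectors $a,(v_i)_{i\in I}$ are linearly independent.

*Step 1: an admissible set exists.* Let $\bar d(X)$ be the dimension of the image of $V(X)$ in $V/p$. This is a matroid rank function, and (A.2) gives $\rho(X)+\bar d(X)\ge|X|$. Hence $E$ is the union of a $\rho$-independent set and a $\bar d$-independent set. Extend the former to a basis. The complement of that basis is admissible.

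*Step 2: restricting a relation.* Let $I$ be admissible, and let $\lambda$ be a relation with $\lambda_i=0$ whenever $v_i\in V(I)$. We claim that $(\lambda_i\mathbf 1\{v_i\in W(I)\})_{i\in E}$ is also a relation.

The set $O=\{i:v_i\notin V(I)\}$ lies in $E\setminus I$, so it is independent. Choose $f_0$ that vanishes on $V(I)$ and has $\sigma(f_0)=O$. Let $\Delta=\operatorname{diag}(f_0(v_i))_{i\in O}$. Factor each $N_i$ and $\tilde N_i$, $i\in O$, as a column times a row, and collect the factors in matrices $B,C$ and $\tilde B,\tilde C$ with $|O|$ columns. Then
$$B\Delta C'=\tilde B\Delta\tilde C',$$
and this matrix has rank $|O|$ by (A.4). All four matrices thus have full column rank. Moreover $\tilde B=BG$ and $\tilde C=CH$ for invertible $G$ and $H$ with $\Delta H'=G^{-1}\Delta$.

For $\mu\in\mathbb R^O$, the vector $(\mu_if_0(v_i))_{i\in O}$, extended by zero, is therefore a relation exactly when $\operatorname{diag}(\mu)=G\operatorname{diag}(\mu)G^{-1}$. Equivalently,
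$$\mu_i=\mu_j\quad\text{whenever }G_{ij}\ne0. \tag{A.5}$$
For every $f$ that vanishes on $V(I)$, the vector $\mu_i=f(v_i)/f_0(v_i)$ satisfies (A.5). So $G_{ij}\ne0$ implies
$$v_i/f_0(v_i)-v_j/f_0(v_j)\in V(I).$$
In that case $v_i\in W(I)$ if and only if $v_j\in W(I)$. Multiplication by $\mathbf 1\{v_i\in W(I)\}$ thus preserves (A.5), which proves the claim.

*Step 3: moving among admissible sets.* Call admissible sets $I$ and $I'$ *adjacent* if they differ by the exchange of one element and the vectors $a,(v_i)_{i\in I\cup I'}$ are linearly independent. For adjacent sets and $F\subseteq I$, this independence gives
$$W(F)\cap V(I')=V(F\cap I'),\qquad W(F)\cap W(I')=W(F\cap I'). \tag{A.6}$$
Take a walk $I_0,I_1,\dots,I_T$ that visits every member of one connected component of the adjacency graph. Put $F_t=I_0\cap\dots\cap I_t$. By (A.6),
$$W(F_t)=W(I_0)\cap\dots\cap W(I_t). \tag{A.7}$$
Choose $f$ that vanishes on $V(I_0)$ and has $f(a)=1$. Define $\lambda^t_i=f(v_i)\mathbf 1\{v_i\in W(F_t)\}$.

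Step 2 shows that $\lambda^0$ is a relation. Suppose that $\lambda^t$ is one. It vanishes wherever $v_i\in V(I_{t+1})$, because $W(F_t)\cap V(I_{t+1})=V(F_{t+1})\subseteq V(I_0)$. Step 2 applied to $I_{t+1}$, together with (A.6), shows that $\lambda^{t+1}$ is a relation. Hence $\lambda^T$ is a relation.

*Step 4: the set $F=F_T$ is empty.* For $x\in F$, let $Z_t(x)$ be the unique circuit in $(E\setminus I_t)\cup\{x\}$. Every $y\in Z_t(x)$ has $v_y\in W(I_t)$. Otherwise $(I_t\setminus\{x\})\cup\{y\}$ would be an admissible set adjacent to $I_t$ that omits $x$, although $x$ belongs to every member of the component.

The element $y$ of $I_{t+1}\setminus I_t$ has $v_y\notin W(I_t)$, so it is not in $Z_t(x)$. Thus $Z_t(x)\subseteq(E\setminus I_{t+1})\cup\{x\}$, and uniqueness gives $Z_{t+1}(x)=Z_t(x)$. Denote this common circuit by $Z(x)$. By (A.7), its vectors lie in $W(F)$.

Let $X=\bigcup_{x\in F}Z(x)$. Then $d(X)\le|F|+1$. Each $x\in F$ lies in the matroid closure of $Z(x)\setminus\{x\}\subseteq X\setminus F$. Hence $\rho(X)\le|X|-|F|$, and (A.2) yields
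$$|F|\le g(X)\le\max\{|F|-1,0\}.$$
So $F=\emptyset$ and $W(F)=p$.

The relation $\lambda^T$ now reads $\sum_{i:v_i\in p}f(v_i)(N_i-\tilde N_i)=0$. Since $v_i=f(v_i)a$ for $v_i\in p$, the lemma follows. ∎

### A.4 The results in the text

**Proof of Theorem 1.** Take disjoint sets $E_k$ of sizes $\ell_k$. Let $E_S=\bigcup_{k\in S}E_k$ and $E=E_{\mathcal K}$, so that $|E|=R$. Put $v_i=a_k$ for $i\in E_k$, and write $M_k=\sum_{i\in E_k}N_i$ with each $N_i$ of rank one. Define
$$\rho(X)=\min_{S\subseteq\mathcal K}\big\{\phi(S)+|X\setminus E_S|\big\}.$$
Assumption 2 implies $\phi\ge0$, so $0\le\rho(X)\le|X|$. The function $\rho$ is integer-valued and nondecreasing. It is submodular because $\phi$ is, and because
$$|X\setminus E_S|+|Y\setminus E_T|\ge|(X\cup Y)\setminus E_{S\cup T}|+|(X\cap Y)\setminus E_{S\cap T}|.$$
Thus $\rho$ is a matroid rank function. Since $\sigma(f)=E_{S(f)}$ and $\rho(E_S)\le\phi(S)$, Assumption 2(i) gives (A.4).

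To check (A.2), let $S$ attain the minimum for $X$, and put $Y=X\cap E_S$. Then $g(X)=|Y|-\phi(S)$. If $|S|\le1$, this is at most zero. If $|S|\ge2$, Assumption 2(ii) gives
$$\phi(S)\ge|E_S|-d(E_S)+2\ge|Y|-d(Y)+2,$$
so $g(X)\le d(Y)-2\le d(X)-2$.

Split the matrices of the second model into rank-one terms in the same way. The observed distribution becomes $\sum_{j=1}^ru_j\otimes\tilde N_j$, where $r\le R$ is the order of that model and the $u_j$ are probability vectors. Then
$$\#\{j:f(u_j)\neq0\}\ge\operatorname{rank}M(f)\ge\rho(\sigma(f)).$$
Lemma 2(a) gives $r=R$. Probability vectors on the same line are equal, so Lemma 2(b) lets us index the second model's terms by $E$ with $u_i=v_i$. The $a_k$ are distinct, and Lemma 3 gives $\sum_{i\in E_k}\tilde N_i=M_k$ for every $k$.

The merged second model therefore consists of the pairs $(a_k,M_k)$. If $R=K$, it had at most $K$ types before merging, so none were merged. Finally, $\Pr(X^*=k)$ is the sum of the entries of $M_k$, and dividing $M_k$ by this sum gives $\Pr(X_2,X_3\mid X^*=k)$. Assumption 3 fixes the labels. ∎

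**Proof of Proposition 1.** The function $\phi(S)=\min\{d_2(S),s+2\}$ is a truncated rank function and hence submodular. If $2\le|S|\le K-s$, then $d_1(S)=|S|$ and $\phi(S)\ge2$. If $|S|>K-s$, then $|S|>L$, so $d_2(S)\ge2L/3\ge s+2$ and $\phi(S)+d_1(S)=K+2$. This proves Assumption 2(ii).

For part (i), let $B_S$ and $C_S$ have columns $b_k$ and $c_k$, $k\in S$. It suffices to show that, for almost every $(c_k)$, the matrix $B_S\Delta C_S'$ has rank at least $\phi(S)$ for every invertible diagonal $\Delta$. If $|S|\le L$, then $C_S$ has full column rank for almost every $(c_k)$, and the rank is $d_2(S)$.

Let $|S|>L$, and put $\beta=d_2(S)\ge s+2$. The $|S|\times L$ matrices $Y$ with $\operatorname{rank}(B_SY)\le s+1$ form an algebraic cone of codimension $(\beta-s-1)(L-s-1)$. This codimension is at least $|S|$:

- If $\beta=L$, it is at least $K$ by hypothesis.
- If $\beta<L$, then $\beta\ge2|S|/3>\max\{6,2s\}$. Hence $\beta-s-1\ge\beta/3$. Also $L-s-1\ge5$, so the product is at least $5\beta/3\ge|S|$.

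An exceptional $C_S'$ is obtained by rescaling the rows of such a $Y$. A common factor preserves the cone, so rescaling adds at most $|S|-1$ dimensions. The exceptional set is thus semialgebraic of positive codimension. It is invariant under rescaling each $c_k$, so it also has measure zero among probability vectors. There are finitely many sets $S$, and (i) follows.

Condition (1) fails at $S=\mathcal K$, because $K-s+2L<2K+2$. For Corollary 2, take a set $S$ of size $s+2$ that contains a dependent triple of the $b_k$. By (a), some $f$ has $S(f)=S$. Then $\operatorname{rank}M(f)\le s+1$, while (2) requires $s+2$. If the second or third question is placed first, give all its answers the score one. The resulting table has rank at most $L$, while (2) requires at least $K-L+2\ge L+1$. ∎

**Proof of Proposition 2.** We give sums of positive rank-one arrays. Dividing by the total mass turns each into a conditionally independent model.

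For the first claim, let
$$a_1=(2,1,1),\quad a_2=(1,2,2),\quad a_3=(1,2,1),\quad a_4=(2,1,2),\quad a_5=a_1+a_2=a_3+a_4 .$$
Let $b_1,\dots,b_4$ and $c_1,\dots,c_4$ be bases of $\mathbb R^4$ consisting of positive probability vectors. Put $b_5=b_1+b_3$, $c_5=c_2+c_4$ and $M_k=b_kc_k'$. Set $\phi(S)=|S|-1$ if $S$ contains $\{1,3,5\}$ or $\{2,4,5\}$, and $\phi(S)=|S|$ otherwise.

A combination of the $M_k$ with support $S$ has rank $\phi(S)$. For a proper subset $S$, this holds because one of $B_S$ and $C_S$ has full column rank and the other has rank $\phi(S)$. For the full set, the matrix is triangular with nonzero diagonal when both bases are ordered $1,3,2,4$. Assumption 2(ii) holds because no two $a_k$ are proportional and both special triples have $d_1=3$.

For small $\epsilon$, define $\eta$ by $(1+\epsilon)(1+\eta)=1$, and let
$$\tilde M_1=b_1(c_1-\epsilon c_2)',\qquad \tilde M_2=(b_2-\epsilon b_1)c_2',$$
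$$\tilde M_3=b_3(c_3-\eta c_4)',\qquad \tilde M_4=(b_4-\eta b_3)c_4',$$
$$\tilde M_5=\big((1+\epsilon)b_1+b_3\big)\big(c_2+(1+\eta)c_4\big)'=M_5+\epsilon b_1c_2'+\eta b_3c_4'.$$
These matrices are positive and have rank one. The two expressions for $a_5$ give $\sum_ka_k\otimes\tilde M_k=\sum_ka_k\otimes M_k$. The share of type 1 has been multiplied by $1-\epsilon$.

For the second claim, take two types with positive probability vectors $a_1\ne a_2$, $b_1=b_2=b$ and $c_1\ne c_2$. The function $\phi(S)=\min\{|S|,1\}$ satisfies Assumption 2 with $\ell(S)+1$ in place of $\ell(S)+2$. But
$$a_1\otimes b\otimes c_1+a_2\otimes b\otimes c_2=(a_1+\epsilon a_2)\otimes b\otimes c_1+a_2\otimes b\otimes(c_2-\epsilon c_1),$$
and the shares again vary with $\epsilon$. ∎
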